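\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\xb{\bar{x}}
\def\cT{{\mathcal T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stage}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Descending $\ell_0$ beats $\ell_1$: the second-order phase transition\\ of greedy swap decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We analyze the simplest \emph{descending} $\ell_0$ ($d\ell_0$) decoder for sparse regression with an $m\times n$ Gaussian matrix. It keeps $k$ columns, repeatedly deletes a random one, and inserts the best replacement. A recent random duality analysis predicted that descending decoders outperform $\ell_1$ minimization in strongly under-sampled systems. We prove this for the decoder above, for \emph{every} deterministic $k$-sparse signal, and locate its \emph{phase transition} (PT) at
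$$
\sqrt{m/k}=\sqrt{2\log(n/k)}-\sqrt{\log\log(n/k)}+o(1),\qquad k/n\to0 .
$$
The $\ell_1$ PT has the same first term and lacks the second. Above our threshold, $d\ell_0$ recovers the signal exactly in polynomial time and is stable under noise. It needs no prior, tuning, warm start or restart, and the dynamic range of the signal is arbitrary. Below the threshold, on binary signals, it finds only a vanishing fraction of the support during its first $k(n/k)^c$ swaps. First-order methods that know the signal's prior fail there as well. In particular, at every sufficiently small fixed sparsity ratio there is a range of under-sampling ratios in which $\ell_1$ fails on each signal with $k$ nonzero entries and plain local search succeeds on each.

\vspace{.15in}\noindent{\bf Index Terms: Compressed sensing; Sparse regression; $\ell_0$ norm; Local search; Phase transitions}.

\section{Introduction}

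The maximum-likelihood (ML) decoder for a sparse vector is a search over supports. Since that search is intractable in the worst case, compressed sensing replaced it by $\ell_1$ minimization, whose PT for Gaussian matrices is known exactly \cite{Don06,DT09,Sto09,ALMT}. Attacking the $\ell_0$ problem by exchanging one column at a time is an older idea and remains in wide use \cite{BE13,HM20}. Its known guarantees, however, ask for more measurements than $\ell_1$ does.

Stojnic \cite{Sto24} proposed that the true order is sometimes the reverse. He evaluated the ML objective as a function of the overlap with the signal, and took the disappearance of its spurious local minimum as the PT of descending algorithms. The resulting curve is better than the $\ell_1$ curve at small under-sampling ratios, and simulations of a swap algorithm agree with it. The passage from the shape of a one-dimensional curve to the behavior of a search over $\binom nk$ supports is not proved in \cite{Sto24}. This leaves two questions.
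\begin{itemize}
\item Does swap descent from an uninformed start really beat $\ell_1$, with no assumption on the signal?
\item Where is its own PT?
\end{itemize}
We answer both for small $k/n$ by following the trajectory of the algorithm. The two decoders agree to first order, at $m\sim2k\log(n/k)$, so the comparison is decided by the second-order term.

\section{Sparse regression setup and the descending decoder}

We observe
\begin{equation}
y=A\xb+\sigma v ,
\end{equation}
where $A\in\mR^{m\times n}$ and $v\in\mR^m$ have independent standard normal entries and $\sigma\ge0$. The signal $\xb$ is deterministic and has at most $k$ nonzero entries. The decoder knows only $y$, $A$ and $k$. The \emph{linear} regime is $m/n\to\alpha$, $k/n\to\beta$; our theorems also cover sublinear $k$. With natural logarithms, set
\begin{equation}
L=\log\frac nk,\qquad \mu=\sqrt{\frac mk},\qquad \lambda=\sqrt{2L},\qquad \mu_*=\sqrt{2L}-\sqrt{\log L}.
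\end{equation}
Let $a_i$ be the columns of $A$, and let $P_S$ be the projection onto the span of those in $S$. Put
$$
P_S^\perp=I-P_S,\qquad r(S)=P_S^\perp y,\qquad R(S)=\|r(S)\|^2 .
$$
ML decoding minimizes $R(S)$ over sets of size $k$.

\medskip
\noindent\fbox{\parbox{.97\linewidth}{
\textbf{Descending $\ell_0$ ($d\ell_0$).} Fill $k$ slots with a set $S_0$ of $k$ indices chosen independently of $(A,v)$. For $t=0,1,2,\dots$, as long as $R(S_t)>0$:
\begin{enumerate}
\item Choose a slot uniformly at random and empty it. Call the remaining set $S_t^-$.
\item Fill the slot with an $l\notin S_t^-$ that minimizes $R(S_t^-\cup\{l\})$. Call the result $S_{t+1}$.
\end{enumerate}
The estimate $x_t$ is the least-squares fit on $S_t$. It is kept unchanged once the algorithm stops.}}

\medskip\noindent
The deleted column may be put back, so $R(S_t)$ never increases. A step that changes the support is a \emph{swap}. Ties are broken by the lexicographic order of the column vectors, so that labels play no role.

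This is Algorithm 1 of \cite{Sto24} with one difference. There the fitted coefficients are restricted to the unit sphere, which uses knowledge of $\|\xb\|$. We use the unrestricted fit of the ML problem.

\subsection{Comparison with existing recovery methods}

Most methods known to improve on $\ell_1$ use more than the sparsity. Reweighted $\ell_1$ has been analyzed under conditions on the distribution of the amplitudes \cite{KXAH}, and Bayesian message passing uses the prior. An important exception is approximate message passing (AMP) with a minimax nonconvex denoiser \cite{DJM}, whose state evolution improves on $\ell_1$ over the whole sparse class; see also \cite{ZMWWL}. Thus the mere existence of a decoder better than $\ell_1$ is not our claim. Our decoder has no denoiser, threshold schedule or Onsager correction. It only descends on the ML objective, and we obtain exact recovery however widely the nonzero entries differ in size.

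\subsection{Position within prior work}

\emph{\textbf{(i)} \underline{The $\ell_1$ benchmark:}} Let $\gamma$ be standard normal and
\begin{equation}\label{eq:l1}
\alpha_1(\beta)=\min_{s\ge0}\left\{\beta(1+s^2)+(1-\beta)\mE(|\gamma|-s)_+^2\right\}.
\end{equation}
In the noiseless linear regime, $\ell_1$ minimization recovers a fixed signal with $k$ nonzero entries with probability tending to one if $\alpha>\alpha_1(\beta)$, and to zero if $\alpha<\alpha_1(\beta)$ \cite{Don06,Sto09,ALMT}. In scalar denoising, Johnstone \cite{Joh94} showed that the $\ell_1$ rule is minimax to first order but not to second order as $\beta\to0$. Our result is an analogue of this for local search.

\emph{\textbf{(ii)} \underline{Greedy insertion:}} Orthogonal matching pursuit succeeds with $O(k\log n)$ measurements \cite{TG07}. Fletcher and Rangan \cite{FR12} obtained $(2+o(1))k\log(n-k)$ by comparing correlations with a Brownian motion. These analyses forbid every wrong selection, which cannot be done in the linear regime. Allowing more iterations gives guarantees under restricted isometry, with larger constants \cite{Zha11}.

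\emph{\textbf{(iii)} \underline{Exchange algorithms:}} Replacement methods have been analyzed under restricted isometry or condition number assumptions \cite{JTD11,AS21}. The closest result to ours is that of Gamarnik and Zadik \cite{GZ17}, who prove that a local search succeeds for $m\ge Ck\log n$ with an unspecified constant $C$. For binary detection, a recent sharp analysis of bit flipping uses a warm start \cite{Pap26}. We know of no earlier proof that an $\ell_0$ local search reaches the $\ell_1$ PT.

\emph{\textbf{(iv)} \underline{Limits of efficient methods:}} Bayes AMP is optimal among general first-order methods \cite{CMW20}. For the related detection problem, low-degree lower bounds identify the leading constant in the sample size \cite{BEHSWZ}.

\subsection{Our contributions}

\begin{itemize}
\item If $\mu\ge\mu_*+\varepsilon$, then $d\ell_0$ recovers any given $k$-sparse signal, exactly when $\sigma=0$ and with error proportional to $\sigma$ otherwise (Theorem \ref{thm:up}).
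\item If $\sqrt L\le\mu\le\mu_*-\varepsilon$, then it misses almost all of the support of a binary signal for $k(n/k)^c$ swaps (Theorem \ref{thm:down}). Binary signals are therefore the hardest ones to this order, as is assumed in \cite{Sto24}.
\item Compared with $\ell_1$, it saves $(2\sqrt2+o(1))k\sqrt{L\log L}$ measurements (Corollary \ref{cor:l1}).
\item To this order, first-order methods gain nothing over $d\ell_0$ by knowing the binary prior (Proposition \ref{prop:amp}).
\end{itemize}

The following heuristic explains the threshold. For a binary signal, the normalized correlations of the true columns with the residual are roughly $N(\mu,1)$. Few false columns exceed $\lambda$. Inserting a fraction $f$ of the true columns raises the mean of the others by about $\mu f/2$. A chain reaction starts if the fraction initially above $\lambda$ is larger than about $1/\mu$, which means $\lambda-\mu<\sqrt{\log L}$.

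The main difficulty in proving this is that false columns do get inserted, and their insertion changes the subsequent trajectory. A union bound over trajectories is too costly. Section \ref{sec:tools} provides a substitute.

\subsection{Technical preliminaries}

Fix $\varepsilon\in(0,1)$. Throughout we assume
\begin{equation}\label{eq:standing}
L\ge L_0(\varepsilon),\qquad k\ge(\log n)^{20},\qquad kL\le m\le n,
\end{equation}
with $L_0$ sufficiently large. Note that $L\le\log n$. The letters $C,c$ denote absolute positive constants, and $o(1)$ refers to $L\to\infty$. A probability is \emph{negligible} if it is $O(n^{-2})$. The standard normal distribution function is $\Phi$. We use Gaussian concentration, the Sudakov--Fernique inequality, and the usual tail bounds for $\chi^2$ variables and martingales \cite{BLM,Ver}.

We condition on $S_0$. Let $T$ be a set of size $k$ containing the support of $\xb$. Its columns are \emph{true} and the others are \emph{false}. Put $a_0=v$ and $\xb_0=\sigma$; the index $0$ is never available to the algorithm.

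If $r(S)\ne0$, write $u(S)=r(S)/\|r(S)\|$ and define the \emph{score} of a vector $a$ by
\begin{equation}\label{eq:score}
\zeta(a|S)=\frac{\sqrt m\,|\ip a{u(S)}|}{\|P_S^\perp a\|},\qquad\text{so that}\qquad R(S\cup\{l\})=R(S)\Big(1-\frac{\zeta(a_l|S)^2}m\Big).
\end{equation}
Let $z(S)=\max_{l\notin S}\zeta(a_l|S)$. Step $t$ inserts a column of score $z_t=z(S_t^-)$. We write $u_t=u(S_t^-)$.

\begin{lemma}\label{lem:basic}
Fix $g\in[1/L,1]$. The following hold except with negligible probability.
\begin{enumerate}
\item[(a)] $\|a_i\|^2\le(1+1/L)m$ for $0\le i\le n$.
\item[(b)] $\sigma_{\min}(A_B)\ge c\sqrt m$ whenever $|B|\le2k$.
\item[(c)] $\|A_B^TA_B/m-I\|\le\delta(g):=C\sqrt{gL}/\mu$ whenever $B\subseteq\{0\}\cup S_0\cup T\cup F$ with $|F|\le\lceil gk\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a $\chi^2$ bound. For (b), an $m\times2k$ Gaussian matrix has $\sigma_{\min}\le(m-2k+1)/(es\sqrt m)$ with probability at most $s^{-(m-2k+1)}$, for $s\ge1$ \cite[Proposition 10.4]{HMT}. Take $s=e^4$ and use $\binom n{2k}\le e^{3m}$. For (c), there are at most $e^{3gkL}$ maximal sets $F$. The singular values of an $m\times p$ Gaussian matrix lie in $\sqrt m\pm(\sqrt p+s)$ with probability at least $1-2e^{-s^2/2}$. Take $s^2=8gkL$.
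\end{proof}

By (a), for every $l\notin S$,
\begin{equation}\label{eq:compare}
(1-1/L)|\ip{a_l}{u(S)}|\le\zeta(a_l|S),\qquad\text{and in particular}\qquad|\ip{a_l}{u(S)}|\le2z(S).
\end{equation}
For the opposite comparison, fix $S$ with $|S|<k$ and let $a\sim N(\bar a,I)$ be a fresh vector with any mean. Then $\|P_S^\perp a\|^2$ stochastically dominates $\chi^2_{m-k}$. Hence, except with probability $e^{-cm/L^2}\le n^{-13}$,
\begin{equation}\label{eq:fresh}
|\ip a{u(S)}|\ge(1-2/L)\,\zeta(a|S).
\end{equation}

\section{Utilization of stopping sets and Gaussian processes}\label{sec:tools}

A column that has never won a step has had no effect on the run. The first lemma turns this into an exponential bound on the number of winners. Its proof is a counting argument in the style of Clarkson and Shor \cite{CS89}.

\begin{lemma}\label{lem:new}
Fix $y$, a collection of old columns, an initial support consisting of old columns, the sequence of slots, a step $t_0$, a density $\Gamma$ on $\mR^m$, and $q\in(0,1/2]$. Draw $M$ new columns independently from $\Gamma$ and make them available to $d\ell_0$ from step $t_0$ on. Let $E$ be the event that every new column is inserted at least once and that
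\begin{equation}\label{eq:danger}
\Gamma\{a:\ \zeta(a|S_t^-)\ge z_t\text{ for some }t_0\le t\le t_1\}\le q ,
\end{equation}
where $t_1$ is the step at which the last of them is first inserted. Then $\mP(E)\le(15q)^M$.
\end{lemma}
\begin{proof}
Draw $N=\lfloor M/q\rfloor$ independent columns from $\Gamma$. For each $M$-subset $W$ of them, let $E_W$ be the following event: $E$ holds for the run whose new columns are $W$, and the other $N-M$ columns lie outside the set in (\ref{eq:danger}) for that run. By independence, $\mP(E_W)\ge(1-q)^N\mP(E)$.

On $E_W$ the other columns lose every step up to $t_1$. So $W$ is the set of the first $M$ distinct new columns inserted by the run that has all $N$ available. The events $E_W$ are therefore disjoint, and
$$
\mP(E)\le(1-q)^{-N}\binom NM^{-1}\le e^{2M}(2q)^M .\qedhere
$$
\end{proof}

To verify (\ref{eq:danger}) we need to know that the residual turns slowly. For pure insertion algorithms the residuals are nested projections, which is the source of the Brownian motion in \cite{FR12}. Swaps destroy the nesting, but the descent property can take its place. Put $Z_*=(\log n)^2$, and call an interval of steps a \emph{$Z$-block} if it contains at most $m/Z^4$ swaps.

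\begin{lemma}\label{lem:path}
Assume (a) and (b) of Lemma \ref{lem:basic}, and fix a run. Let $\cT$ be a set of steps involving at most $n^3$ distinct sets $S_t^-$, with $z_t\ge z\ge1$ on $\cT$. For each $Z\in\{2z,4z,8z,\dots\}$ with $Z\le2Z_*$, suppose that $N(Z)$ $Z$-blocks cover $\{t\in\cT:z_t\le Z\}$. Then, for $(\log n)^{-1/2}\le\theta\le1$ and a fresh $\gamma\sim N(0,I_m)$,
\begin{equation}\label{eq:path}
\mP_\gamma\big(|\ip\gamma{u_t}|\ge\theta z_t\text{ for some }t\in\cT\big)\le C\sum_ZN(Z)e^{-\theta^2Z^2/8}+n^{-10}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu_t$ be the number of swaps before step $t$. Take $s<t$ with $z_s,z_t\le Z\le2Z_*$, and put
$$
S=S_s^-,\qquad B=S\cup S_t^-,\qquad p=\nu_t-\nu_s+1 .
$$
Then $|B\setminus S|\le p$. Since $\sigma_{\min}(P_S^\perp A_{B\setminus S})\ge\sigma_{\min}(A_B)$, Lemma \ref{lem:basic}(b) and (\ref{eq:compare}) give
$$
\|r(S)-r(B)\|^2=R(S)-R(B)\le\frac{\|A_{B\setminus S}^Tr(S)\|^2}{c^2m}\le\frac{CpZ^2}mR(S).
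$$
By descent, $R(S_t^-)=R(S_{t+1})/(1-z_t^2/m)\le(1+2Z^2/m)R(S)$. Hence $\|r(S_t^-)-r(B)\|^2=R(S_t^-)-R(B)$ obeys the same bound with a larger $C$. The triangle inequality yields
\begin{equation}\label{eq:holder}
\|u_t-u_s\|^2\le C(\nu_t-\nu_s+1)Z^2/m .
\end{equation}

Consider the steps with $z_t\le Z$ in one $Z$-block, and put $w=m/Z^4$. Keep one step for each distinct set $S_t^-$; at most $k(w+1)$ remain. By (\ref{eq:holder}), the increments of $\ip\gamma{u_t}$ are dominated in $L^2$ by those of $CZm^{-1/2}({\cal B}(\nu_t)+\xi_t)$, where ${\cal B}$ is a Brownian motion and the $\xi_t$ are independent standard normals. Sudakov--Fernique and (\ref{eq:standing}) give
$$
\mE\max_t\ip\gamma{u_t}\le CZm^{-1/2}\left(\sqrt w+\sqrt{\log(k(w+1))}\right)\le C/Z .
$$
The maximum is $1$-Lipschitz in $\gamma$. Thus, for $0\le h\le Z$,
$$
\mP\big(\max_t|\ip\gamma{u_t}|\ge h\big)\le2e^{-(h-C/Z)_+^2/2}\le Ce^{-h^2/2}.
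$$
Apply this with $h=\theta Z/2$ to the steps with $Z/2\le z_t<Z$, and sum over blocks and levels. Steps with $z_t\ge Z_*$ contribute at most $2n^3e^{-\theta^2Z_*^2/2}\le n^{-10}$.
\end{proof}

\section{Locating the phase transition}

\subsection{Above the threshold -- every signal is recovered}

\begin{theorem}\label{thm:up}
Assume (\ref{eq:standing}) and $\mu\ge\mu_*+\varepsilon$. For every $k$-sparse $\xb$, every $\sigma\ge0$ and every $S_0$, there is an event ${\cal S}$ of probability at least $1-1/n$ on which
\begin{equation}\label{eq:up1}
\|x_t-\xb\|\le C\sigma\sqrt L\qquad\text{for all }t\ge Ck^2\log n .
\end{equation}
In particular, recovery is exact if $\sigma=0$. Moreover, for every $t\ge0$,
\begin{equation}\label{eq:up2}
\mE\left[\|x_t-\xb\|^2\mathbf 1_{\cal S}\right]\le C\left(\sigma^2L+e^{-t/(4k)}\|\xb\|^2\right).
\end{equation}
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem:basic} with $g=1/L$. Put $\delta=\delta(1/L)=C/\mu$ and $M=\lceil k/L\rceil$. Call a set $S$ \emph{admissible} if $|S|\le k$, at most $M$ of its elements lie outside $S_0\cup T$, and $R(S)>2L\sigma^2m$.

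\stage{(i) Handling admissible supports:}
For admissible $S$, put $U=T\setminus S$ and $U'=U\cup\{0\}$, so that $r(S)=P_S^\perp A_{U'}\xb_{U'}$. Lemma \ref{lem:basic}(c) gives
\begin{equation}\label{eq:rip}
\|A_S^TA_{U'}\|\le\delta m,\qquad\|P_SA_{U'}\|^2\le2\delta^2m,\qquad\|A_{U'}^TP_S^\perp A_{U'}/m-I\|\le2\delta .
\end{equation}
Thus $R(S)=(1\pm2\delta)m(\|\xb_U\|^2+\sigma^2)$. It follows that $\xb_U\ne0$ and, with $\omega=\xb_U/\|\xb_U\|$,
\begin{equation}\label{eq:adm}
\sigma^2\le\frac{\|\xb_U\|^2}L,\qquad\frac{R(S)}{2m}\le\|\xb_U\|^2\le\frac{2R(S)}m,\qquad\|A_U^Tu(S)-\sqrt m\,\omega\|\le C\sqrt{m/L}.
\end{equation}
We draw three consequences.

First, the largest entry of $A_U^Tu(S)$ is at least its root mean square, so
\begin{equation}\label{eq:rms}
z(S)\ge(1-C/\sqrt L)\sqrt{m/|U|}.
\end{equation}

Second, if $|S|=k$, then
\begin{equation}\label{eq:contract}
\text{at least }|U|/2\text{ slots lead to a step that multiplies }R\text{ by at most }1-\frac1{2|U|}.
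\end{equation}
This is the usual exchange argument (compare \cite{JTD11,GZ17}). Let $b$ be the least-squares coefficients on $S$, and let $J=S\setminus T$, so that $|J|=|U|$. By (\ref{eq:rip}), $\|b_J\|\le2\delta\|\xb_{U'}\|$. Hence at least half of the $j\in J$ satisfy
$$
R(S\setminus\{j\})\le R(S)+b_j^2\|a_j\|^2\le\Big(1+\frac C{L|U|}\Big)R(S).
$$
The set $S\setminus\{j\}$ is admissible and has the same $U$. Now (\ref{eq:score}) and (\ref{eq:rms}) give (\ref{eq:contract}).

Third, if $z(S)\le Z$, then
\begin{equation}\label{eq:band}
\text{at least }\frac m{32Z^2}\text{ indices }i\in U\text{ satisfy }\ \frac{R(S)}{8km}\le\xb_i^2\le\frac{32Z^2R(S)}{m^2}.
\end{equation}
Indeed, the entries of $A_U^Tu(S)$ are at most $2Z$ in magnitude. By (\ref{eq:adm}), the indices with $\sqrt m|\omega_i|>4Z$ carry at most $C/L\le1/4$ of $\|\omega\|^2$. Those with $\omega_i^2<1/(4k)$ also carry at most $1/4$. The others carry at least $1/2$, and each of them carries at most $16Z^2/m$.

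\stage{(ii) Handling the second-order term:}
We claim that, except with negligible probability,
\begin{equation}\label{eq:supply}
z(S)\ge\lambda+\varepsilon/2\qquad\text{for every admissible }S .
\end{equation}
Put $f_0=4\sqrt{(\log L)/L}$. If $|U|\le(1-f_0)k$, then (\ref{eq:rms}) gives
$$
z(S)\ge(1-C/\sqrt L)\mu_*(1+f_0/2)\ge\lambda+\sqrt{\log L}-C,
$$
which suffices. The remaining sets $U$ number at most $e^{kf_0\log(e/f_0)}\le e^{\Theta}$, where
$$
\Theta=kL^{-1/2}(\log L)^2 .
$$

Fix one of them with $\xb_U\ne0$. By the sign symmetry of the columns we may take $\omega\ge0$. Let $w=A_U\omega$. The matrix $A_U(I-\omega\omega^T)$ is independent of $w$, so we can write
\begin{equation}\label{eq:decomp}
\frac{A_U^Tw}{\|w\|}=\rho\,\omega+\gamma,\qquad\rho=\|w\|-\ip\omega\gamma,\qquad\gamma\sim N(0,I_U).
\end{equation}
Put $\kappa=\varepsilon/10$, $b=\mu_*+8\kappa$, $\lambda_1=\lambda+6\kappa$ and $h_i=\sqrt k\,(b+\kappa)\omega_i$. Except with probability $2e^{-c\varepsilon^2k}\le e^{-32\Theta}$, we have $\rho\ge\sqrt m-\kappa\sqrt k$, and therefore $\rho\omega_i\ge h_i$ for all $i$. Define
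$$
D=\Big(\sum_{i\in U}(h_i+\gamma_i-\lambda_1)_+^2\Big)^{1/2}.
$$
If $h_i\ge b$ and $\gamma_i\ge\sqrt{\log L}-\kappa$, then $h_i+\gamma_i-\lambda_1\ge\kappa+h_i-b$. For $h_i\ge b$ we also have
$$
h_i^2-b^2\le(1+b/\kappa)(\kappa+h_i-b)^2\le(2b/\kappa)(\kappa+h_i-b)^2 .
$$
Since $\sum_ih_i^2=k(b+\kappa)^2$ and $|U|\le k$, we have $\sum_i(h_i^2-b^2)_+\ge2b\kappa k$. This is the step that makes the bound independent of the shape of the signal. It gives
$$
\mE D^2\ge\kappa^2k\,\Phi\big(\kappa-\sqrt{\log L}\big)\ge\frac{c\kappa^2k\,e^{\kappa\sqrt{\log L}}}{\sqrt{L\log L}}\ge100\,\Theta .
$$
The function $D$ is $1$-Lipschitz in $\gamma$. Hence $\mE D\ge9\sqrt\Theta$ and $\mP(D<\sqrt\Theta)\le e^{-32\Theta}$. By a union bound, except with negligible probability, every such $U$ satisfies
\begin{equation}\label{eq:far}
\operatorname{dist}\left(A_U^Tw/\|w\|,\ [-\lambda_1,\lambda_1]^U\right)\ge\sqrt\Theta .
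\end{equation}

Now let $S$ be any admissible set with $T\setminus S=U$. By (\ref{eq:rip}) and (\ref{eq:adm}),
$$
\left\|\frac{A_U^Tr(S)}{\|A_U\xb_U\|}-\frac{A_U^Tw}{\|w\|}\right\|
=\frac{\|\sigma A_U^Tv-A_U^TP_SA_{U'}\xb_{U'}\|}{\|A_U\xb_U\|}
\le C\sqrt m\Big(\frac\delta{\sqrt L}+\delta^2\Big)\le C\sqrt{\frac kL}<\sqrt\Theta .
$$
So some $i\in U$ has $|\ip{a_i}{r(S)}|>\lambda_1\|A_U\xb_U\|$. Moreover,
$$
R(S)\le\|A_U\xb_U\|^2+2\sigma\delta m\|\xb_U\|+2\sigma^2m\le(1+C/L)\|A_U\xb_U\|^2 .
$$
With (\ref{eq:compare}) we get $z(S)\ge(1-C/L)\lambda_1\ge\lambda+\varepsilon/2$, proving (\ref{eq:supply}).

\stage{(iii) Handling the running time:}
Call the columns outside $S_0\cup T$ \emph{new}. Let $\tau$ be the first $t$ such that either $R(S_t)\le2L\sigma^2m$, or $M$ distinct new columns have been inserted before step $t$. For $t<\tau$, both $S_t$ and $S_t^-$ are admissible.

In this part and the next we fix $(A,v)$, so only the slots are random. By (\ref{eq:contract}),
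\begin{equation}\label{eq:decay}
\mE[R(S_{t+1})\mid S_0,\dots,S_t]\le\Big(1-\frac1{4k}\Big)R(S_t)\qquad\text{on }\{t<\tau\}.
\end{equation}
Divide time into rounds of $\lceil20k\log n\rceil$ steps. By Markov's inequality, except with probability $8kn^{-5}$, a round either reaches $\tau$ or divides $R$ by at least $8k$. In the second case, (\ref{eq:adm}) shows that $\max_{i\in T\setminus S_t}|\xb_i|$ has strictly decreased. This maximum takes at most $k$ values. Hence, except with negligible probability,
\begin{equation}\label{eq:tau}
\tau\le Ck^2\log n\le n^3 .
\end{equation}

\stage{(iv) Handling the dynamic range:}
The run may be long, but it cannot spend long at low scores. Let $z=\lambda+\varepsilon/2$. We claim that, except with negligible probability, for every $Z\in\{2z,4z,\dots\}$ with $Z\le2Z_*$,
\begin{equation}\label{eq:blocks}
\{t<\tau:z_t\le Z\}\text{ is covered by at most }Z^9\ Z\text{-blocks}.
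\end{equation}
Put $\ell=\lfloor m/Z^4\rfloor$, and suppose that $s<\tau$ and $z_s\le Z$. By (\ref{eq:band}), during the next $\ell$ steps we have $|T\setminus S_t|\ge m/(32Z^2)-\ell\ge m/(64Z^2)$. By (\ref{eq:contract}), each of these steps that precedes $\tau$ multiplies $R$ by at most $1-1/(2k)$ with conditional probability at least $m/(128kZ^2)\ge Z^{-2}$. A Chernoff bound shows that, except with probability $e^{-cm/Z^6}$, either $s+\ell\ge\tau$ or
\begin{equation}\label{eq:drop}
R(S_{s+\ell})\le e^{-m/(8kZ^6)}R(S_s^-)\le e^{-Z^{-6}}R(S_s^-).
\end{equation}
By (\ref{eq:standing}), we may assume this for all $s\le n^3$ and all levels $Z$.

Choose $s_1<\dots<s_N$ greedily from $\{t<\tau:z_t\le Z\}$, subject to $s_{j+1}\ge s_j+\ell$. The intervals $[s_j,s_j+\ell)$ are $Z$-blocks and cover this set. By (\ref{eq:drop}) and $Z^8\le m/4$,
$$
R(S^-_{s_{j+1}})\le(1+2Z^2/m)R(S_{s_j+\ell})\le e^{-Z^{-6}/2}R(S^-_{s_j}).
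$$
A given index $i$ satisfies the inequalities in (\ref{eq:band}) only for $R(S)$ in an interval whose endpoints have ratio $256Z^2k/m\le Z^2$. It therefore does so for at most $1+4Z^6\log Z$ of the sets $S^-_{s_j}$. Counting pairs $(i,j)$ gives
$$
\frac{Nm}{32Z^2}\le k(1+4Z^6\log Z),
$$
so $N\le Z^9$. This proves (\ref{eq:blocks}).

\stage{(v) Handling the false insertions:}
Assume (\ref{eq:supply}), (\ref{eq:tau}) and (\ref{eq:blocks}). Apply (\ref{eq:fresh}) at every step $t<\tau$, and then Lemma \ref{lem:path} with $\theta=1-2/L$. For $\Gamma=N(0,I)$ this gives
$$
\Gamma\{a:\zeta(a|S_t^-)\ge z_t\text{ for some }t<\tau\}\le CL^5e^{-(\lambda+\varepsilon/3)^2/2}+2n^{-10}\le q:=e^{-L-\varepsilon\sqrt L/3}.
$$
Suppose that a set $W$ of $M$ new columns has been inserted before $\tau$. Up to time $\tau$, the run coincides with the run that has only $S_0\cup T\cup W$ available. That restricted run then satisfies the event $E$ of Lemma \ref{lem:new}, with $t_0=0$.

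For a fixed $W$, its columns are independent of $y$, the old columns and the slots. So the probability that this happens for some $W$ is at most
$$
\binom nM(15q)^M\le\left(15eL\,e^{-\varepsilon\sqrt L/3}\right)^M\le e^{-M},
$$
which is negligible.

Let ${\cal S}$ be the complement of all the negligible events above. On ${\cal S}$, we have $R(S_t)\le2L\sigma^2m$ at $t=\tau$, and hence for all $t\ge\tau$ by descent. Lemma \ref{lem:basic}(a,b) gives, for every $t$,
$$
\|x_t-\xb\|^2\le C\|A(x_t-\xb)\|^2/m\le C(R(S_t)/m+\sigma^2).
$$
Together with (\ref{eq:tau}), this proves (\ref{eq:up1}). Together with (\ref{eq:decay}) and $R(S_0)\le2m(\|\xb\|^2+\sigma^2)$, it proves (\ref{eq:up2}).
\end{proof}

\subsection{Below the threshold -- binary signals are missed}

\begin{theorem}\label{thm:down}
Assume (\ref{eq:standing}) and $\mu\le\mu_*-\varepsilon$. Let $\sigma=0$, let $|\xb_i|=1/\sqrt k$ for $i\in T$, and let $|S_0\cap T|\le k/L$. With probability at least $1-1/n$,
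$$
|S_t\cap T|\le k/\sqrt L\qquad\text{and hence}\qquad\|x_t-\xb\|^2\ge1-1/\sqrt L
$$
at every time $t$ by which the run has made at most $k(n/k)^c$ swaps.
\end{theorem}

A uniformly random $S_0$ satisfies the hypothesis except with negligible probability.

\begin{proof}
By symmetry, take $\xb\ge0$. Let $g_2$ be a sufficiently small absolute constant, and put
$$
f=\frac1{\sqrt L\log L},\qquad g_1=L^{-0.35},\qquad\lambda_-^2=2L-6\log L,\qquad G(S)=m\log\frac{R(S_0)}{R(S)} .
$$
We assume the conclusions of Lemma \ref{lem:basic} for $g=1/L,g_1,g_2$, and that $\|y\|^2\le(1+1/L)m$. Note that $kL\le m\le2kL$ and $\mu\le\lambda_-$. Each claim below holds except with negligible probability.

\stage{(i) Handling the supply of false columns:}
Fix $S$ with $|S|=k-1$. Almost surely $r(S)\ne0$, and $u(S)$ is independent of the false columns outside $S$, of which there are at least $n-2k$. The probability that none of them has $\ip{a_l}{u(S)}^2\ge2L-4\log L$ is at most $e^{-ckL^{3/2}}$. There are at most $e^{k(L+1)}$ sets $S$. By (\ref{eq:compare}),
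\begin{equation}\label{eq:low}
z_t\ge\lambda_-\qquad\text{at every step}.
\end{equation}

\stage{(ii) Handling the initial descent:}
Let $g\in\{g_1,g_2\}$ and $t_0=\lceil gk\rceil$. Let $d_t$ be the number of distinct slots visited before step $t$. We claim that
\begin{equation}\label{eq:gain}
G(S_t)\ge2Ld_t-Cgk(\log L+g^2L)\qquad\text{for all }t\le t_0 .
\end{equation}
By (\ref{eq:score}), (\ref{eq:low}) and descent, step $t$ increases $G$ by at least $\lambda_-^2-Y_t$ and also by at least $0$, where
$$
Y_t=\min\left\{2L,\ m\frac{R(S_t^-)-R(S_t)}{R(S_t)}\right\}.
$$
Let $J\subseteq S_0$ be the contents of the unvisited slots, let $H=S_t\setminus J$, and let $b$ be the least-squares coefficients on $S_t$. We have $\|\xb_{S_t}\|^2\le3g$ and $\|\xb_J\|^2\le1/L$. Lemma \ref{lem:basic}(c) therefore gives
$$
R(S_t)\ge m/2,\qquad\|b\|\le C\sqrt g,\qquad\|A_J^Ty\|\le Cm/\sqrt L,\qquad\|A_J^TA_H\|\le C\sqrt g\,m .
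$$
The normal equations $A_J^TA_Jb_J=A_J^Ty-A_J^TA_Hb_H$ now yield $\|b_J\|\le C(L^{-1/2}+g)$.

Deleting $j$ increases $R$ by at most $b_j^2\|a_j\|^2$. Hence $Y_t\mathbf 1\{\text{the slot is unvisited}\}$ has conditional mean at most $Cm\|b_J\|^2/k\le C(1+g^2L)$. These variables lie in $[0,2L]$. By Azuma's inequality, their sum over $t<t_0$ is at most $Cgk(1+g^2L)$. This proves (\ref{eq:gain}).

By a Chernoff bound, at most $2g^2k$ of the first $t_0$ steps revisit a slot. Since $g_2$ is small, (\ref{eq:gain}) gives $G(S_{t_0})\ge gkL$. By descent,
\begin{equation}\label{eq:shrink}
R(S_t)\le(1+1/L)e^{-g/2}m\qquad\text{for all }t\ge t_0 .
\end{equation}

\stage{(iii) Handling the critical window:}
Put $K=\lceil fk\rceil$ and $\bar d=\lceil g_1k\rceil$. We first bound the gain available from $K$ true columns.

Let $T'=T\setminus S_0$ and $\tilde A=P_{S_0}^\perp A_{T'}$. This is a standard Gaussian matrix in a space of dimension $m-k$, and $r(S_0)$ is a multiple of $\tilde A\omega$ with $\omega=\mathbf 1/\sqrt{|T'|}$. As in (\ref{eq:decomp}), $\tilde A^Tu(S_0)=\rho\omega+\gamma$, and $|\rho|\le\sqrt m+\sqrt{k/L}$.

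There are at most $(e/f)^K$ sets $W\subseteq T'$ of size $K$. Use $\mP(\chi_K^2\ge Ks)\le e^{-K(s-1-\log s)/2}$ with $s=\log L+4\log\log L$, together with the singular value bound from the proof of Lemma \ref{lem:basic}. For all such $W$ we get
$$
\|\gamma_W\|\le\sqrt K\big(\sqrt{\log L}+o(1)\big),\qquad\sigma_{\min}(\tilde A_W)\ge\sqrt m\,\big(1-o(L^{-1/2})\big).
$$
Consequently
$$
1-\frac{R(S_0\cup W)}{R(S_0)}\le\frac{\|\tilde A_W^Tu(S_0)\|^2}{\sigma_{\min}(\tilde A_W)^2}\le\frac Km\big(\lambda-\varepsilon+o(1)\big)^2 .
$$
The right side is $O(f)=o(L^{-1/2})$. Taking logarithms gives
\begin{equation}\label{eq:true}
G(S_0\cup W)\le K(\lambda-\varepsilon/2)^2\le2LK-\varepsilon K\sqrt L .
\end{equation}

Next, add a fixed set $F$ of $d$ false columns outside $S_0$, where $1\le d\le\bar d$. The ratio $Q=R(S_0\cup W\cup F)/R(S_0\cup W)$ has the law $\mathrm{Beta}(p,d/2)$ with $p=(m-k-K-d)/2$. Therefore
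$$
\mE Q^{-(p-1)}=\frac{\Gamma(p+d/2)}{\Gamma(p)\Gamma(1+d/2)}\le\Big(\frac{em}d\Big)^{d/2},
\qquad
\mP\Big(m\log\frac1Q\ge h\Big)\le\Big(\frac{em}d\Big)^{d/2}e^{-(1-3/L)h/2},
$$
where $\Gamma(\cdot)$ in this display is the gamma function. Both $(em/d)^{d/2}$ and $e^{-dL}\binom nd(e/f)^K$ are at most $e^{C\bar d\log L}$. A union bound over $d$, $W$ and $F$, with $h=2Ld+C'\bar d\log L$ for a large constant $C'$, gives
\begin{equation}\label{eq:barrier}
G(S_0\cup W\cup F)\le2L(K+d)-\varepsilon K\sqrt L+C\bar d\log L .
\end{equation}
By (\ref{eq:true}), this also holds for $d=0$.

Suppose that $|S_t\cap T'|=K$ at some time $t\le\bar d$. Then $S_t\subseteq S_0\cup W\cup F$ with $K+|F|\le d_t$. Comparing (\ref{eq:gain}) with (\ref{eq:barrier}) gives
$$
\frac{\varepsilon k}{\log L}\le Cg_1k(\log L+g_1^2L)\le CkL^{-0.05},
$$
which is false for large $L$. Hence $|S_t\cap T'|<K$ for all $t\le\bar d$.

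A column of $T'$ can leave the support only when its slot is revisited. So the number of true columns that have appeared in the support by time $\bar d$ is at most
\begin{equation}\label{eq:seen}
k/L+K+2g_1^2k\le2fk .
\end{equation}

\stage{(iv) Handling the rest of the run:}
Let $g\in\{g_1,g_2\}$, $t_0=\lceil gk\rceil$ and $K'=\lceil kL^{-3/4}\rceil$. We prove the following statement.

\begin{quote}
$(*)$ If at most $3fk$ true columns have appeared by time $t_0$, then fewer than $K'$ further true columns appear while the total number of swaps is at most $ke^{g^2L/200}$.
\end{quote}

Suppose that $(*)$ fails. Let $W_1$ be the true columns that appeared by time $t_0$. Let $W_2$ be the next $K'$, the last of which enters at step $t_1$. Put
$$
k_2=k-|W_1|,\qquad\bar a=\frac1{k_2}\Big(\sqrt k\,y-\sum_{i\in W_1}a_i\Big),\qquad\Gamma=N(\bar a,I).
$$
We verify (\ref{eq:danger}) for this $\Gamma$. Since $\ip y{u_t}=R(S_t^-)^{1/2}$, (\ref{eq:compare}) gives
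$$
|\ip{\bar a}{u_t}|\le(1+Cf)\sqrt{R(S_t^-)/k}+Cfz_t .
$$
Let $t\ge t_0$. If $z_t\le Z_*$, then (\ref{eq:score}) and (\ref{eq:shrink}) bound the first term by $(1+Cf)e^{-g/4}\mu$, and $\mu\le z_t$ by (\ref{eq:low}). If $z_t>Z_*$, the first term is at most $2\mu\le z_t/4$. Since $f=o(g)$, in both cases
$$
|\ip{\bar a}{u_t}|\le(1-g/5)z_t .
$$
Thus, outside the exceptional event of (\ref{eq:fresh}), the inequality $\zeta(\bar a+\gamma|S_t^-)\ge z_t$ forces $|\ip\gamma{u_t}|\ge gz_t/6$.

The steps in $[t_0,t_1]$ involve at most $n^3$ distinct sets $S_t^-$. They are covered by at most $Z^4e^{g^2L/200}$ $Z$-blocks. Lemma \ref{lem:path}, with $z=\lambda_-$ and $\theta=g/6$, bounds the measure in (\ref{eq:danger}) by
$$
CL^2e^{g^2L/200-g^2\lambda_-^2/72}+2n^{-10}\le q:=e^{-g^2L/60}.
$$
Here we used $g^2L\ge L^{0.3}$.

Up to step $t_1$, the run coincides with a restricted run. Its old columns are the false columns and $W_1$, and its new columns are $W_2$, available from step $t_0$. This restricted run satisfies the event $E$ of Lemma \ref{lem:new}.

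Now fix $W_1$ and $W_2$, and condition on $y$, the old columns and the slots. This fixes the average $\bar a$ of the columns in $T\setminus W_1$. The rows of $A_{W_2}-\bar a\mathbf 1^T$ are then independent centered Gaussians with covariance $I-\mathbf 1\mathbf 1^T/k_2$. Relative to independent columns with law $\Gamma$, the likelihood ratio has second moment
$$
\big(1-(K'/k_2)^2\big)^{-m/2}\le e^{CK'L^{1/4}} .
$$
By Cauchy--Schwarz and Lemma \ref{lem:new},
$$
\mP(E)\le(15q)^{K'/2}e^{CK'L^{1/4}}\le e^{-K'g^2L/150}.
$$
There are at most $\exp(3k/\sqrt L+K'\log L)$ pairs $(W_1,W_2)$. Since $g^2L\ge L^{0.3}$ and $K'g^2L\ge kL^{-0.45}$, the union bound is negligible. This proves $(*)$.

Apply $(*)$ with $g=g_1$, using (\ref{eq:seen}). At most $2fk+K'\le3fk$ true columns appear by time $\lceil g_2k\rceil$. Apply it again with $g=g_2$. At most $3fk+K'\le k/\sqrt L$ true columns appear within the first $k(n/k)^{g_2^2/200}$ swaps.
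\end{proof}

\section{Algorithmic implications}

We now return to the linear regime, with $\beta$ fixed and $L=\log(1/\beta)$.

\begin{corollary}\label{cor:l1}
Fix $\varepsilon\in(0,1)$. For every sufficiently small $\beta>0$, the interval
$$
\beta(\mu_*+\varepsilon)^2<\alpha<\alpha_1(\beta)
$$
is nonempty. Its length is $(2\sqrt2+o(1))\beta\sqrt{L\log L}$ as $\beta\to0$. Let $\alpha$ lie in this interval, let $\sigma=0$, and take any sequence of signals with exactly $k$ nonzero entries. With probability tending to one as $n\to\infty$, $d\ell_0$ recovers the signal in $O(k^2\log n)$ steps and $\ell_1$ minimization does not recover it.
\end{corollary}
\begin{proof}
Taking $s^2=2L$ in (\ref{eq:l1}) gives $\alpha_1\le\beta(2L+2)$. If $s\ge\lambda_-$, the first term in (\ref{eq:l1}) is at least $\beta\lambda_-^2$. If $s<\lambda_-$, the second term is at least $c\lambda_-^{-3}e^{-\lambda_-^2/2}\ge c\beta L^{3/2}$. Hence $\alpha_1=\beta(2L+O(\log L))$. On the other hand, $(\mu_*+\varepsilon)^2=2L-(2\sqrt2+o(1))\sqrt{L\log L}$. The remaining assertions follow from Theorem \ref{thm:up} and the $\ell_1$ PT.
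\end{proof}

It was observed numerically in \cite{Sto24} that knowing the prior can bring little advantage. For binary signals with random signs, this holds to the order considered here.

Let $X$ take each of the values $\pm1$ with probability $\beta/2$, and $0$ otherwise. Put $\mathrm{mmse}(a)=\mE(X-\mE[X|aX+\gamma])^2$. When the entries of $\sqrt k\,\xb$ are independent copies of $X$, the state evolution of Bayes AMP is
$$
e_0=1,\qquad e_{t+1}=\beta^{-1}\,\mathrm{mmse}\big(\mu/\sqrt{e_t+\sigma^2}\big).
$$
For $\sigma>0$, no general first-order method with a fixed number of iterations achieves asymptotic squared error below $\inf_te_t$ \cite{CMW20}.

\begin{proposition}\label{prop:amp}
If $L\ge L_0(\varepsilon)$ and $\mu\le\mu_*-\varepsilon$, then $e_t\ge1-1/(\sqrt L\log L)$ for all $t$ and all $\sigma\ge0$.
\end{proposition}
\begin{proof}
Let $f=1/(\sqrt L\log L)$ and $a=\mu_*-3\varepsilon/4$, so that $\mu/\sqrt{1-f}\le a$. Since mmse is nonincreasing, it suffices by induction to prove $\mathrm{mmse}(a)\ge\beta(1-f)$.

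Let $Y=aX+\gamma$ and $\hat X=\mE[X|Y]$. By symmetry, $1-\mathrm{mmse}(a)/\beta=\mE[\hat X|X=1]$. Also $\hat X\le\min\{1,e^{aY-a^2/2-L}\}$. Splitting at $Y=\lambda-\varepsilon/4$ gives
$$
\mE[\hat X|X=1]\le e^{(\lambda-\varepsilon/4)^2/2-L}+\Phi\big(-\sqrt{\log L}-\varepsilon/2\big)=o(f).\qedhere
$$
\end{proof}

\section{Conclusion}

We showed that a single run of greedy swap descent on the ML objective has its worst-case PT at $\sqrt{m/k}=\sqrt{2L}-\sqrt{\log L}+o(1)$. Above this point it reaches any fixed relative accuracy in $O(k)$ steps on every noiseless signal, in the sense of (\ref{eq:up2}), and then recovers the signal exactly. Below it, $k(n/k)^c$ swaps do not suffice for a binary signal. The PT is strictly better than that of $\ell_1$, which confirms the prediction of \cite{Sto24} for this decoder at small sparsity ratios.

The results have three limitations. First, $L_0(\varepsilon)$ is large, so we do not certify numerical values such as those reported in \cite{Sto24} for $\beta=0.01$. Second, the theorems concern the rule of Section 2; they do not cover its sphere-constrained variant or arbitrary descending rules. Third, Theorem \ref{thm:down} has a finite horizon. A bound of $k(n/k)^{o(1)}$ on the total number of swaps would extend it to all times.

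\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem{AS21} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{BEHSWZ} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.
\bibitem{BE13} A. Beck and Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CMW20} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
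\bibitem{CS89} K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{Don06} D. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.}, 35, 2006.
\bibitem{DJM} D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem{DT09} D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22, 2009.
\bibitem{FR12} A. Fletcher and S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. arXiv:1105.5853.
\bibitem{GZ17} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952.
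\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem{HM20} H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. \emph{Oper. Res.}, 68, 2020.
\bibitem{JTD11} P. Jain, A. Tewari, and I. Dhillon. Orthogonal matching pursuit with replacement. \emph{NIPS}, 2011.
\bibitem{Joh94} I. Johnstone. On minimax estimation of a sparse normal mean vector. \emph{Ann. Statist.}, 22, 1994.
\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem{Pap26} D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.
\bibitem{Sto09} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.
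\bibitem{Sto24} M. Stojnic. Theoretical limits of descending $\ell_0$ sparse-regression ML algorithms. arXiv:2410.07651.
\bibitem{TG07} J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inf. Theory}, 53, 2007.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zha11} T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. arXiv:1005.2249.
\bibitem{ZMWWL} L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\end{thebibliography}

\end{document}
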